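# Where Gradient Methods Fail to Learn a Single Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of initializations from which gradient flow fails to learn a single ReLU neuron $x\mapsto[v^\top x]_+$. For spherically symmetric inputs, this set is the ray opposite to $v$. We show that for general spread inputs it is governed by one matrix: the second moment $A$ of the inputs whose label is zero. Let $\lambda=v^\top Av$. If $v$ is not an eigenvector of $A$, then exactly one trajectory fails, and an initialization at distance $\delta$ from it escapes in time $\frac2\lambda\log\log\frac1\delta+O(1)$, uniformly in the dimension. This is exponentially faster than in the symmetric case. If $v$ is an eigenvector, then under a regularity condition satisfied by all finite Gaussian mixtures, the dimension of the failure set is one plus the number of eigenvalues above $2\lambda$. In particular, failure can have positive probability for Gaussian inputs. We also characterize the distributions for which the angle to the target is monotone.

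## 1 Introduction

A convergence proof for a non-convex learning problem usually exhibits a region of good initializations and is silent about the rest of the space. Even for the smallest neural network, this leaves open which initializations are actually bad.

We consider a single neuron with the ReLU activation $[z]_+=\max\{0,z\}$, an input distribution $\mathcal D$ on $\mathbb R^d$, a unit target vector $v$, and the objective
$$F(w)=\mathbb E_{x\sim\mathcal D}\Big[\tfrac12\big([w^\top x]_+-[v^\top x]_+\big)^2\Big].\tag{1}$$
Yehudai and Shamir [15] proved that gradient methods succeed with constant probability when $\mathcal D$ is spread around the origin. For spherically symmetric $\mathcal D$ they showed that the angle between $w$ and $v$ never increases, which confines failure to the ray $\{-av:a>0\}$. For a Gaussian with non-zero mean, they observed trajectories whose angle climbs all the way to $\pi$, and they left a high-probability guarantee open. Vardi, Yehudai and Shamir [12] later obtained one for initializations so small that the loss starts below $F(0)$.

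We ask what becomes of the bad ray when the symmetry is removed. The answer depends on the inputs on which the target is silent, through
$$A=A(v)=\mathbb E\big[xx^\top\mathbb 1(v^\top x<0)\big],\qquad \lambda=v^\top Av,\qquad b=\lambda v-Av.$$
Our contributions are as follows:

- In Sec. 3, we show that the angle is monotone for all targets if and only if $b=0$ for all targets. This holds exactly for distributions that are isotropic and, in a weighted sense, centrally symmetric.

- In Sec. 4, we treat $b\neq0$, which is exactly the case where trajectories cross the angle $\pi$. Perhaps surprisingly, this is the best case. A single trajectory fails, and the time to escape from distance $\delta$ is $\frac2\lambda\log\log\frac1\delta+O(1)$. This gives a dimension-free high-probability guarantee at every initialization scale. Gradient descent with a fixed step size obeys a different sharp law, of order $\sqrt{\log(1/\delta)}$.

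- In Sec. 5, we treat $b=0$ and find a threshold at $2\lambda$. Each eigenvalue of $A$ above it adds one dimension to the failure set. This yields a necessary and sufficient condition for almost sure convergence.

- In Sec. 6, we apply these results to $\mathcal N(\mu,I)$, the case singled out in [15]. Under the standard initialization $\mathcal N(0,\frac1dI)$, gradient flow succeeds with high probability for every $\mu$. It does so at all initialization scales unless $\mu=\nu v$ with $\nu>\nu_*\approx0.93$. For these means, a constant-factor larger initialization *fails* with high probability.

### 1.1 Related Work

Convergence for standard Gaussian inputs was studied by Tian [11] and Soltanolkotabi [10]. Du, Lee and Tian [2] gave constant-probability guarantees in terms of second moment matrices over intersections of two half-spaces. Our matrix $A$ is an extreme member of that family. Frei, Cao and Gu [4] treated agnostic labels, and Wu [14] treated non-monotonic activations. The recent work [16] considers product distributions, under smoothness assumptions that exclude the ReLU.

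The closest works are [15] and [12]. From the first we use the lower bound on $\langle\nabla F(w),w-v\rangle$. From the second we take the idea that getting below $F(0)$ guarantees success. For non-symmetric inputs, both start in a region that is already safe, whereas we study the dynamics in $\{F\ge F(0)\}$. Their negative results for the ReLU use inputs that are not spread, or a bias term.

Almost sure avoidance of bad stationary points is usually proved with stable manifold arguments [7]. Avoidance results are also known for some ReLU networks [1, 8]. Here the only bad point is the origin, where $F$ is not differentiable, and we show that it can attract an open set. Our tools are classical: weighted blow-up of a singular point [3], invariant cones, Ważewski's retract principle [13], and the Łojasiewicz inequality [9] in the presence of a decaying perturbation [6].

## 2 Preliminaries

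**Notation.** Throughout, $d\ge2$ and $\|v\|=1$. We write $\bar w=w/\|w\|$, $\theta(w,v)$ for the angle between $w$ and $v$, and $\Lambda=\|\mathbb E[xx^\top]\|$. The compression of $A$ to $v^\perp$ is $A_\perp$. We decompose
$$x=zv+y,\qquad w=-av+u,\qquad y,u\perp v.$$
We write $f\asymp g$ if $f/g$ lies between two positive constants.

**Gradients.** We have $F=F(0)+Q-K$, where
$$Q(w)=\tfrac12\mathbb E\big[[w^\top x]_+^2\big],\qquad K(w)=\mathbb E\big[[z]_+[w^\top x]_+\big].$$
Both functions are convex, and they are positively homogeneous of degrees two and one respectively. We set the derivative of the ReLU at zero to $0$, so that
$$\nabla Q(w)=\mathbb E\big[[w^\top x]_+x\big],\qquad \nabla K(w)=\mathbb E\big[[z]_+\mathbb 1(w^\top x>0)x\big].$$

**Algorithms.** Gradient flow is $\dot w=-\nabla F(w)$ with $w(0)=w_0\ne0$. Gradient descent is $w_{t+1}=w_t-\eta\nabla F(w_t)$.

**Failure set and escape time.** The *failure set* $B$ consists of all $w_0\neq0$ from which gradient flow does not converge to $v$. The *plateau* is $P=\{w\ne0:F(w)\ge F(0)\}$. We define
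$$T(w_0)=\inf\{t\ge0:F(w(t))<F(0)\},\qquad\delta(w_0)=\min\{\operatorname{dist}(w_0,B),\tfrac13\}.$$
The corresponding objects for gradient descent are $B_\eta$, $T_\eta$ and $\delta_\eta$.

## 3 When the Angle is Monotone

We first determine how far the angle argument of [15, Lemma 6.2] extends.

**Theorem 3.1.** *If $\mathbb E\|x\|^2<\infty$, the following are equivalent:*

1. *For every unit target $v$ and every $w\notin\operatorname{span}\{v\}$, the derivative of $\theta(w,v)$ in the direction $-\nabla F(w)$ is non-positive.*
2. *Every unit vector $v$ is an eigenvector of $A(v)$.*
3. *$\mathbb E[xx^\top]$ is a multiple of $I$, and the measure $\Pi(S)=\mathbb E[\|x\|^2\mathbb 1(\bar x\in S)]$ on the sphere satisfies $\Pi(S)=\Pi(-S)$.*

*Proof.* Since $\nabla Q(-v)=-A(v)v$, condition 2 says that $\nabla Q$ is radial, that is, $Q$ is constant on the sphere. Write $v=\cos\theta\,\bar w+\sin\theta\,e$ with $e\perp w$ a unit vector. Condition 1 says that
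$$\|w\|\langle\nabla Q(\bar w),e\rangle\le\langle\nabla K(\bar w),e\rangle.$$
Taking $v=e$ and $\|w\|\to\infty$ gives $\langle\nabla Q(\bar w),e\rangle\le0$ for all $e\perp w$, which is condition 2.

Conversely, monotonicity of the ReLU gives $[v^\top x]_+e^\top x\ge[\cos\theta\,\bar w^\top x]_+e^\top x$ for every $x$. Hence $\langle\nabla K(\bar w),e\rangle\ge[\cos\theta]_+\langle\nabla Q(\bar w),e\rangle$, and condition 2 implies condition 1.

For condition 3, note that
$$Q(w)+Q(-w)=\tfrac12w^\top\mathbb E[xx^\top]w,\qquad Q(w)-Q(-w)=\tfrac12\int w^\top\omega\,|w^\top\omega|\,d\Pi(\omega).$$
It remains to show that the last integral vanishes identically only if $\Pi$ is even. By the Funk–Hecke and Rodrigues formulas [5], the kernel $t|t|$ multiplies spherical harmonics of odd degree $j$ by a non-zero multiple of $\int_0^1t^2g^{(j)}(t)\,dt$, where $g(t)=(1-t^2)^{j+(d-3)/2}$. For $j=1$ this integral is negative. For $j\ge3$, integration by parts gives $-2g^{(j-3)}(0)$, which is non-zero since $j-3$ is even. Thus $\Pi$ annihilates all odd harmonics, so it is even. ∎

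The angle argument therefore applies to every whitened centrally symmetric distribution, such as the uniform distribution on $[-1,1]^d$. It applies to no anisotropic distribution.

## 4 If a Trajectory Crosses the Bad Ray, Only One Trajectory Fails

From now on we assume the following.

**Assumption 4.1.** *There are $\alpha,\beta,L>0$ such that on every subspace $V\ni v$ of dimension $\min\{3,d\}$, the marginal of $\mathcal D$ has a density satisfying*
$$\beta\,\mathbb 1(\|x\|\le\alpha)\le p_V(x)\le L(1+\|x\|)^{-8}.$$

The lower bound is the spread condition of [15], taken in three dimensions because we will compare two trajectories. For $\mathcal N(\mu,\Sigma)$, the parameters depend only on $\|\mu\|$ and the extreme eigenvalues of $\Sigma$.

The next lemma shows that $T$ accounts for the entire delay before linear convergence.

**Lemma 4.2.** *Gradient flow is defined for all $t\ge0$ and never reaches $0$. If $T=\infty$, then $w(t)\to0$. Otherwise $\|w(T+t)-v\|\le C(1+\|w_0\|)e^{-ct}$, where $c,C>0$ depend only on $\alpha,\beta,L$. Moreover, $B\ne\emptyset$.*

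At the point $-av$, the velocity orthogonal to $v$ is $-ab$. Thus the bad ray is invariant if $b=0$, and trajectories pass through it if $b\neq0$. Our main result concerns the second case.

**Theorem 4.3.** *Under Assumption 4.1, suppose that $b\ne0$, and let $R\ge1$.*

1. *(Gradient Flow) $B$ is a single trajectory, which meets every sphere around the origin exactly once. For $1/R\le\|w_0\|\le R$,*
$$T(w_0)=\frac2\lambda\log\log\frac1{\delta(w_0)}+O(1).$$
*The error term depends only on $\alpha,\beta,L,R,\|b\|$. The upper bound holds for all $0<\|w_0\|\le R$.*

2. *(Gradient Descent) Let $0<\eta\le1/(2\Lambda)$ and $\gamma=-\log(1-\eta\lambda)$. Then $B_\eta=\{T_\eta=\infty\}$ is a single locally Lipschitz curve. For $1/R\le\|w_0\|\le R$,*
$$T_\eta(w_0)=2\sqrt{\frac1\gamma\log\frac1{\delta_\eta(w_0)}}+O(1),$$
*where the error term may also depend on $\eta$.*

For the distribution in Figure 1 of [15], the escape time of gradient flow is $4\log\log(1/\delta)+O(1)$. For a standard Gaussian it is $2\log(1/\delta)+O(1)$, by Thm. 5.1 below.

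**Corollary 4.4.** *Suppose that $b\neq0$, let $R>0$, and run gradient flow. The following hold with constants depending only on $\alpha,\beta,L,R,\|b\|$:*

1. *If $w_0$ is uniform in the ball of radius $R$, then $\Pr(T>t)=\exp(-\Theta(d\,e^{\lambda t/2}))$ for $t\ge C$.*
2. *If $w_0\sim\mathcal N(0,\frac{R^2}dI)$, then with probability at least $1-2e^{-d/2}$ we have $\|w(t)-v\|\le Ce^{-ct}$ for all $t$.*

The proofs are in Appendix A. The intuition is as follows:

1. A trajectory that stays on the plateau approaches the origin along the bad ray, with $a\asymp e^{-\lambda t}$.
2. Its slope $s=u/a$ is subject to a constant drift $-b$ coming from $Q$, and to a repulsion of size $\|s\|^2/a$ coming from $K$. To remain on the plateau it must balance the two, which requires $\|s\|\asymp\sqrt a$.
3. At that slope, the convexity of $K$ separates trajectories at rate $\|s\|/a\asymp e^{\lambda t/2}$. Their distance therefore grows doubly exponentially. For gradient descent this rate becomes a factor per step, and the product of these factors is roughly $e^{\gamma t^2/4}$.

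## 5 If the Bad Ray is Invariant, There is a Threshold at Two

We now assume that $Av=\lambda v$. This condition is often forced by symmetry. For example, it holds when $\mathcal D$ is centrally symmetric and $v$ is a principal axis. Let $\lambda_1\le\dots\le\lambda_{d-1}$ be the eigenvalues of $A_\perp$, and set
$$m=\#\{i:\lambda_i>2\lambda\}.$$

**Theorem 5.1.** *Under Assumption 4.1, suppose that $b=0$.*

1. *If $m=0$, then $B=\{-av:a>0\}$. If also $A_\perp=\lambda_1I$, then for $1/R\le\|w_0\|\le R$,*
$$T=\frac{\log(1/\delta)}{2\lambda-\lambda_1}+O(1)\quad\text{if }\lambda_1<2\lambda,\qquad\quad 1+T\asymp\frac1\delta\quad\text{if }\lambda_1=2\lambda.$$
*The constants depend only on $\alpha,\beta,L,R$ and $2\lambda-\lambda_1$.*

2. *If $m=d-1$, there is $\epsilon>0$, depending only on $\alpha,\beta,L$ and $\lambda_1-2\lambda$, such that gradient flow converges to $0$ from every point of*
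$$\mathcal T=\{-av+u:\ a>0,\ \|u\|\le\epsilon\min(a,a^2)\}.$$
*So does gradient descent with any $\eta\le1/(2\Lambda)$.*

The factor two has a simple source. Near the ray, $a$ decays at rate $\lambda$, and $Q$ contracts the $i$-th component of $u$ at rate $\lambda_i$. The repulsion from $K$ has size $\|u\|^2/a^2$. It stays negligible compared to $\|u\|$ when $u$ decays faster than $a^2$.

For the intermediate values of $m$, our upper bound needs more regularity.

**Assumption 5.2.** *$\mathcal D$ has a $C^1$ density $p(z,y)$ with $p+\|\nabla p\|=O((1+\|x\|)^{-d-4})$, and the function*
$$k_0(\zeta)=\tfrac16\int_{v^\perp}[\zeta^\top y]_+^3\,p(0,y)\,dy$$
*is real analytic on $v^\perp\setminus\{0\}$.*

Every finite mixture of non-degenerate Gaussians satisfies Assumptions 4.1 and 5.2. Indeed, $k_0$ is then a combination of terms $(\zeta^\top S\zeta)^{3/2}\psi(\xi^\top\zeta/\sqrt{\zeta^\top S\zeta})$, where $S\succ0$ and $\psi(t)=\mathbb E_{g\sim\mathcal N(0,1)}[t+g]_+^3$ is entire.

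**Theorem 5.3.** *Under Assumption 4.1, if $b=0$, then $B$ has Hausdorff dimension at least $1+m$. If Assumption 5.2 also holds, the dimension is exactly $1+m$.*

The proofs are in Appendix B. Combining Thms. 4.3, 5.1 and 5.3 gives the following criterion.

**Corollary 5.4.** *Under Assumptions 4.1 and 5.2, gradient flow fails on a set of positive measure if and only if $Av=\lambda v$ and $A_\perp\succ2\lambda I$.*

For $\mathcal N(0,\Sigma)$ we have $A=\Sigma/2$. Failure then has positive measure exactly when $v$ is the direction of least variance, and every orthogonal direction has more than twice that variance.

## 6 Gaussians with Non-Zero Mean

Let $z\sim\mathcal N(\nu,1)$. Given $z<0$, the variable $-z$ has density proportional to $e^{-t^2/2-\nu t}$ on $t>0$. Hence $\mathbb E[z^2\mid z<0]$ is strictly decreasing in $\nu$. Let $\nu_*$ be the point where it equals $\frac12$. Its values at $\nu=0.9$ and $\nu=1$ are about $0.509$ and $0.475$, so $0.9<\nu_*<1$. We call a mean $\mu$ *exceptional* if $\mu=\nu v$ with $\nu>\nu_*$.

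**Theorem 6.1.** *Let $\mathcal D=\mathcal N(\mu,I)$ and $w_0\sim\mathcal N(0,\frac{R^2}dI)$, and run gradient flow. The constants $c,C>0$ below depend only on $R$, $\|\mu\|$ and $v^\top\mu$.*

1. *If $\mu$ is not exceptional, then $B$ is a single trajectory. Otherwise $B$ has non-empty interior.*
2. *If $\mu$ is not exceptional, or if $R\le1$, then with probability at least $1-Ce^{-cd}$ we have $\|w(t)-v\|\le Ce^{-ct}$ for all $t$.*
3. *If $\mu=\nu v$ is exceptional and $R\ge R_0(\nu)$, then $w(t)\to0$ with probability at least $1-Ce^{-cd}$. The same holds for gradient descent with $\eta\le\eta_0(\nu)$.*

The proof is in Appendix C. In part 3 the limiting loss is $F(0)$, a constant independent of $d$. By homogeneity, the same failure occurs under the standard initialization when the target has a small constant norm.

Our results concern the population objective and the ReLU activation. We do not know whether the analyticity condition in Assumption 5.2 can be dropped.

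## Appendix A: Proofs from Sec. 4

Unless stated otherwise, $c,C>0$ depend only on $\alpha,\beta,L$, and may change from line to line. Let $\phi=\pi-\theta(w,v)$. For $a>0$, put $s=u/a$, so that $Q(w)=a^2q(s)$ and $K(w)=ak(s)$, where
$$q(s)=\tfrac12\mathbb E\big[[s^\top y-z]_+^2\big],\qquad k(s)=\mathbb E\big[[z]_+[s^\top y-z]_+\big].$$
Note that $q(0)=\lambda/2$, $\nabla q(0)=b$, $k(0)=0$ and $\nabla k(0)=0$. When comparing two points, we mark the second with a tilde, write $\Delta$ for differences, and set $\rho=\|s\|+\|\tilde s\|$.

### A.1 Basic Estimates

**Lemma A.1.**

1. *We have $c\le\lambda\le\Lambda\le C$, $c\|w\|^2\le Q(w)\le\Lambda\|w\|^2/2$ and $\|\nabla K\|\le\Lambda$. The map $\nabla Q$ is $\Lambda$-Lipschitz. The map $\nabla K$ is $(C/\|w\|)$-Lipschitz on the ball of radius $\|w\|/2$ around $w\ne0$.*
2. *$K(w)\ge c\|w\|\phi^3$ and $\langle\nabla F(w),w-v\rangle\ge c\phi^3\|w-v\|^2$.*
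3. *For $\|s\|,\|\tilde s\|\le1$,*
$$\langle\Delta\nabla k,\Delta s\rangle\ge c\rho\|\Delta s\|^2,\qquad\|\Delta\nabla k\|\le C\rho\|\Delta s\|,\qquad\|\nabla^2q(s)-A_\perp\|\le C\|s\|.$$

*Proof.* We use a standard fact: if $f$ is convex and $\langle\Delta\nabla f,\Delta w\rangle\le M\|\Delta w\|^2$ on a convex open set, then $\nabla f$ is $M$-Lipschitz there.

In part 1, only the last claim is not immediate. Take $V\ni v,w,\tilde w$, and let $x_V$ be the projection of $x$ on $V$. Since the upper bound on $p_V$ is radial,
$$\langle\Delta\nabla K,\Delta w\rangle\le\|\Delta w\|\,\mathbb E\big[\|x_V\|^2\mathbb 1(w^\top x\cdot\tilde w^\top x\le0)\big]\le C\|\Delta w\|\,\theta(w,\tilde w)\le\frac{C\|\Delta w\|^2}{\|w\|}.$$

For part 2, the marginal on a plane containing $v,w$ has density at least $c$ on the disc of radius $\alpha/2$. Thus
$$K(w)\ge c\|w\|\int_0^\phi\sin t\,\sin(\phi-t)\,dt\ge c\|w\|\phi^3.$$
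Also,
$$\langle\nabla F(w),w-v\rangle\ge\mathbb E\big[((w-v)^\top x)^2\mathbb 1(w^\top x>0,\,z>0)\big].$$
By [15, Lemma B.1], the square of a unit linear form integrates to at least $r^4\sin^3(\phi/4)/(8\sqrt2)$ over a planar sector of radius $r$ and angle $\phi$. This gives the second bound.

For part 3, take $V\ni v,s,\tilde s$. We have
$$\langle\Delta\nabla k,\Delta s\rangle=\mathbb E\big[[z]_+\,\Delta s^\top y\,\big(\mathbb 1(z<s^\top y)-\mathbb 1(z<\tilde s^\top y)\big)\big].$$
The integrand is non-negative and is supported on $0\le z\le\|y\|$. On this set, $p_V$ lies between $\beta\mathbb 1(\|y\|\le\alpha/2)$ and $L(1+\|y\|)^{-8}$.

Put $\xi=s^\top y$ and $\tilde\xi=\tilde s^\top y$. Integrating over $z$ and averaging over $\pm y$ turns the integrand into
$$\tfrac14(\xi-\tilde\xi)(\xi|\xi|-\tilde\xi|\tilde\xi|)\asymp(|\xi|+|\tilde\xi|)(\xi-\tilde\xi)^2.$$
Its integral against either radial weight is $\asymp\rho\|\Delta s\|^2$. With the standard fact above, this proves the first two bounds.

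Finally, $\nabla^2q(s)=\mathbb E[yy^\top\mathbb 1(z<s^\top y)]$. For a unit vector $e\perp v$, taking $V\ni v,s,e$ gives
$$|e^\top(\nabla^2q(s)-A_\perp)e|\le L\int(e^\top y)^2|s^\top y|(1+\|y\|)^{-8}dy\le C\|s\|.\qquad∎$$

*Proof of Lemma 4.2.* The distance $\|w-v\|$ does not increase, and $r=\|w\|$ satisfies $r\dot r=K-2Q\ge-\Lambda r^2$. Since $\nabla F$ is locally Lipschitz away from $0$, the flow exists uniquely for all $t\ge0$ and avoids $0$. On the plateau we have $0\le K\le Q$, so
$$-\Lambda r\le\dot r\le-cr\quad\text{and}\quad\phi^3\le Cr\qquad\text{on }P.\tag{2}$$
In particular, $T=\infty$ implies $w(t)\to0$.

Now let $g=F(0)-F(w)>0$. We claim that
$$\|\nabla F(w)\|\ge cg^{1/3}\qquad\text{if }\|w-v\|\ge\tfrac12.\tag{3}$$
Put $\bar K=K(\bar w)$. Since $K>Q$, we have $\bar K\ge cr$ and $g\le r\bar K\le C\bar K^2$. Convexity and $K(-v)=0$ give $\bar K\le\phi\|\nabla K(w)\|$. By Lemma A.1, it follows that $\phi\ge cr$ and
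$$\|\nabla K(w)\|\ge c\bar K^{2/3}\ge cr^{2/3}.$$
If $r$ is below a small constant, then $\|\nabla Q\|\le\Lambda r\le\frac12\|\nabla K\|$, so $\|\nabla F\|\ge c\bar K^{2/3}\ge cg^{1/3}$. Otherwise $\phi\ge c$, and Lemma A.1(2) gives $\|\nabla F\|\ge c$. Since $g\le F(0)\le C$, this proves Eq. (3).

After time $T$ we therefore have $\frac d{dt}g^{1/3}\ge c$ until $\|w-v\|\le\frac12$. Hence this ball is reached within time $C$. Inside it $\phi\ge\pi/2$, and Lemma A.1(2) gives exponential convergence.

Finally, $P$ is invariant in backward time. By Eq. (2), the backward trajectory of $-v/j$ reaches the unit sphere after time at least $(\log j)/\Lambda$. The nested compact sets $\{\|w\|=1,\ T(w)\ge t\}$ are thus non-empty, and so is their intersection. ∎

By Eq. (2), each trajectory in $B$ extends to all negative times and meets each sphere once. We also note that since $K$ is convex, $\langle\Delta\nabla F,\Delta w\rangle\le\Lambda\|\Delta w\|^2$. Hence any two trajectories satisfy $\|\Delta w(0)\|\le e^{\Lambda t}\|\Delta w(t)\|$, and
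$$\operatorname{dist}(w_0,B)\le e^{\Lambda t}\operatorname{dist}(w(t),B).\tag{4}$$

### A.2 Gradient Flow

Define
$$\ell_0=2q-s^\top\nabla q,\qquad h=s^\top\nabla k-k\ge0,\qquad\ell=\ell_0+h/a.$$
For $a>0$, the flow is
$$\dot a=-\ell a,\qquad\dot u=-a\nabla q(s)+\nabla k(s).\tag{5}$$
Consequently,
$$\dot s=-b+(\lambda I-A_\perp)s+e(s)+\frac{\kappa(s)}a,\tag{6}$$
where $e=-\nabla q+b+A_\perp s+(\ell_0-\lambda)s$ and $\kappa=\nabla k+hs$. The functions $e,\kappa,h,\ell_0-\lambda$ vanish at $s=0$.

By Lemma A.1(3), there is a constant $s_0\in(0,\frac12]$ such that on $\|s\|\le s_0$ we have $\ell_0\ge\lambda/2$ and
$$\begin{gathered}|\Delta\ell_0|\le C\|\Delta s\|,\qquad|\Delta h|\le C\rho^2\|\Delta s\|,\\ \|\Delta e\|+\|\Delta\kappa\|\le C\rho\|\Delta s\|,\qquad\langle\Delta\kappa,\Delta s\rangle\ge c\rho\|\Delta s\|^2.\end{gathered}\tag{7}$$

**Lemma A.2.** *There are constants $Z,r_1>0$ such that if $\|w\|\le r_1$ and $T(w)\ge1$, then $a\ge\|w\|/2$ and $\|s\|\le Z\sqrt a$.*

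*Proof.* For small $r_1$, Eq. (2) gives $a\ge\|w\|/2$ and $\|s\|\le s_0$ up to time $1$. In particular $a$ decreases. By Eqs. (6) and (7),
$$\tfrac d{dt}\|s\|\ge c\|s\|^2/a-C.$$
Set $Z^2=2C/c$. If $\|s\|>Z\sqrt a$ initially, this inequality persists, and $\frac d{dt}\|s\|^{-1}\le-c/(2a(0))$. Then $\|s\|$ would blow up within time $2\sqrt{r_1}/(cZ)$, which is less than $1$ for small $r_1$. This is a contradiction. ∎

Let $H=\{0<a\le r_1,\ \|s\|\le2Z\sqrt a\}$. On $H$ we have $K=O(a^{5/2})$ and $\ell=\lambda+O(\sqrt a)$. We decrease $r_1$ so that $H\subset P$, and so that $\|s\|\le s_0$ and $\ell\le2\lambda$ on $H$. Since $a$ decays exponentially, the error in $\ell$ has bounded integral. Thus, along any piece of a trajectory in $H$,
$$a(t_2)\asymp a(t_1)e^{-\lambda(t_2-t_1)}.\tag{8}$$

The key step is to compare two trajectories at equal values of $a$.

**Lemma A.3.** *Suppose that two distinct trajectories lie in $H$ for $a\in[a_2,a_1]$. Then*
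$$\log\frac{\|\Delta s(a_2)\|}{\|\Delta s(a_1)\|}\le\frac C{\sqrt{a_2}}.$$
*If $\log(a_1/a_2)\ge1$, then also*
$$\log\frac{\|\Delta s(a_2)\|}{\|\Delta s(a_1)\|}\ge\frac{c\|b\|}{\sqrt{a_2}}-C\log\frac{a_1}{a_2}.$$

*Proof.* Use $\tau=-\log a$ as time, so that $ds/d\tau=\dot s/\ell$. On $H$ we have $\|\dot s\|\le C$, and Eq. (7) gives $|\Delta\ell|\le C\|\Delta s\|$. Hence, by Eqs. (6) and (7),
$$\frac{c\rho}a-C\le\frac d{d\tau}\log\|\Delta s\|\le\frac C{\sqrt a}.\tag{9}$$
Integrating the right inequality gives the first claim.

For the second, let $J$ be the last unit interval of $\tau$. On $J$ we have $\|s\|\le C\sqrt{a_2}$ and $\|\kappa(s)\|/a\le C\sqrt{a_2}\,\|s\|/a$. Integrating $ds/d\tau$ over $J$ and isolating the term $b$ in Eq. (6) gives
$$\|b\|\le C\sqrt{a_2}\Big(1+\int_J\frac{\|s\|}a\,d\tau\Big).$$
Thus $\int_J\rho/a\,d\tau\ge c\|b\|/\sqrt{a_2}-1$. Now integrate the left inequality in Eq. (9). ∎

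*Proof of Thm. 4.3(1).* By Lemma A.2, a trajectory in $B$ passes through every level $a\le r_1/2$ with $\|s\|\le Z\sqrt a$. If there were two such trajectories, Lemma A.3 would give $\|\Delta s(a_2)\|\to\infty$ as $a_2\to0$, which is impossible. So $B$ is a single trajectory, whose slope we denote by $\tilde s(a)$.

From here on, constants may depend on $R$. By Eq. (2), there is a constant $t_1$ such that any trajectory with $\|w_0\|\le2R$ and $T\ge t_1$ satisfies $\|w(t_1)\|\le r_1/4$.

*Upper bound.* We may assume that $T$ is finite and exceeds a large constant. By Lemma A.2, $w(t)\in H$ for $t\in[t_1,T-1]$. Apply Lemma A.3 to this trajectory and $B$, with $a_1=a(t_1)$ and $a_2=a(T-1)$. Using Eqs. (4) and (8), and $\|\Delta s(a_2)\|\le1$, we get
$$\operatorname{dist}(w_0,B)\le C\|\Delta s(a_1)\|\le\exp\big(CT-c\|b\|e^{\lambda T/2}\big).$$
Once $T$ exceeds a constant depending also on $\|b\|$, this implies $\log(1/\delta)\ge\frac c2\|b\|e^{\lambda T/2}$, as required.

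*Lower bound.* Let $\|w_0\|\ge1/R$. We may assume that $\delta>0$ is small. Compare the trajectory of $w_0$ with that of a nearest point of $B$. Up to time $t_1$ both have norm at least $c$. By Lemma A.1(1) and Grönwall's inequality, they are within $C\delta$ of each other at time $t_1$. Hence $w(t_1)\in H$ and $a_1=a(t_1)\in[c,r_1/2]$. Since $\|d\tilde s/d\tau\|\le C$, we also have $\|\Delta s(a_1)\|\le C\delta$.

Because $H\subset P$, the trajectory reaches $\|s\|=2Z\sqrt a$ by time $T$, at some level $a_2$. There $\|\Delta s\|\ge Z\sqrt{a_2}$, so Lemma A.3 gives $\log(1/\delta)\le C/\sqrt{a_2}$. By Eq. (8), the right side is at most $Ce^{\lambda T/2}$. ∎

*Proof of Corollary 4.4.* On $B$ we have $\|\nabla K\|\le C\|w\|$. For $\|w\|\le r_1$ this follows from Lemma A.2 and $\|\nabla K\|\le\|\nabla k\|+h\le C\|s\|^2$. Elsewhere it follows from $\|\nabla K\|\le\Lambda$. By Eq. (2), the part of $B$ in a ball of radius $2R+1$ therefore has length at most $C$.

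For $\delta\le1$, the points of norm at most $2R$ within distance $\delta$ of $B$ are thus covered by $C/\delta$ balls of radius $2\delta$. Under either initialization, each ball has probability at most $(2\sqrt e\,\delta/R)^d$. Their union has probability at most $(C\delta)^{d-1}$.

In part 1, $T>t\geq C$ forces $\operatorname{dist}(w_0,B)\le\exp(-ce^{\lambda t/2})$, which gives the upper bound. For the lower bound, $T>t$ holds on a ball of radius $\exp(-Ce^{\lambda t/2})$ around the point of $B$ with norm $R/2$.

In part 2, choose a constant $\delta$ with $(C\delta)^{d-1}\le e^{-d/2}$, and note that $\Pr(\|w_0\|>2R)\le e^{-d/2}$. Outside these two events $T\le C$, and Lemma 4.2 applies. ∎

### A.3 Gradient Descent

*Proof of Thm. 4.3(2).* Constants may now depend on $\eta$ and $\|b\|$, and we choose $Z,r_1$ anew. Write $w^+=\Psi(w)=w-\eta\nabla F(w)$. Since $K$ is convex and $\nabla Q$ is $\Lambda$-Lipschitz,
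$$F(w^+)\le F(w)-\tfrac\eta2\|\nabla F(w)\|^2,\qquad\|\Delta w^+\|\ge\tfrac12\|\Delta w\|,\qquad\|w^+\|\ge\tfrac12\|w\|.\tag{10}$$
In particular $\nabla F(w_t)\to0$. If $T_\eta<\infty$, then Eq. (3) and Lemma A.1(2) imply $w_t\to v$.

*Step 1: points that stay on the plateau.* Suppose that $T_\eta(w)\ge2$. By Eqs. (2) and (10),
$$c\|w\|^2\le\|\nabla F(w)\|^2\le\tfrac2\eta\big(F(w)-F(0)\big)\le C\|w\|^2.$$
Hence $F-F(0)$ decays geometrically, and $\|w_t\|\le Ce^{-ct}\|w_0\|$ for $t\le T_\eta-2$. This shows that $B_\eta=\{T_\eta=\infty\}$.

The same display gives $\|\nabla K(w)\|\le C\|w\|$. If $\|w\|\le r_1$, then Eq. (2) and $\|\nabla k(s)\|\ge c\|s\|^2$ yield
$$a\ge\|w\|/2,\qquad\|u\|\le Za^{3/2},\qquad a^+=a\big(1-\eta\lambda+O(\sqrt a)\big).\tag{11}$$
For a point of $B_\eta$ near the origin, both $u$ and $u^+$ are $O(a^{3/2})$. The update $u^+=u-\eta a\nabla q+\eta\nabla k$ then gives $\nabla k(s)=ab+O(a^{3/2})$. Therefore $\|s\|\asymp\sqrt a$ at such points.

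*Step 2: separation.* Let $\tilde w\in B_\eta$ be close to the origin, and suppose that
$$|\Delta a|\le\|\Delta u\|\le3Z\tilde a^{3/2}.\tag{12}$$
Then $a\asymp\tilde a$ and $\rho\asymp\sqrt{\tilde a}$, and $w\in P$ because $K(w)=O(a^{5/2})$. Since $\Delta s=(\Delta u-\tilde s\,\Delta a)/a$, we have $\|\Delta s\|\asymp\|\Delta u\|/\tilde a$.

By Lemma A.1(3), $\|\Delta\nabla k\|\asymp\|\Delta u\|/\sqrt{\tilde a}$. The other terms of the update, $\Delta h$ and $\Delta\nabla Q$, are $O(\|\Delta u\|)$. For small $\tilde a$ it follows that
$$\|\Delta u^+\|\asymp\|\Delta u\|/\sqrt{\tilde a},\qquad|\Delta a^+|\le C\|\Delta u\|\le\|\Delta u^+\|.$$

Start from a pair satisfying Eq. (12), with $\|\Delta u\|=\delta_0>0$. The left inequality in Eq. (12) persists up to and including the first time $t_*$ at which the right one fails. This time is finite, since $\|\Delta u\|$ at least doubles in each step. By Eq. (11), $\tilde a_t\asymp\tilde a_0e^{-\gamma t}$. So, uniformly for $\tilde a_0$ bounded below,
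$$\log\|\Delta u_t\|=\log\delta_0+\frac{\gamma t^2}4+O(t)\quad(t\le t_*),\qquad t_*=2\sqrt{\frac{\log(1/\delta_0)}\gamma}+O(1).\tag{13}$$
Two points near the origin that satisfy Eq. (11) and $|\Delta a|\le\|\Delta u\|$ have $a\le1.1\tilde a$, and hence satisfy Eq. (12). Applying this at time $t_*$ rules out $T_\eta(w)\ge t_*+2$. Thus $t_*\le T_\eta(w)\le t_*+1$.

In particular, distinct points of $B_\eta$ near the origin must satisfy $\|\Delta u\|<|\Delta a|$.

*Step 3: existence.* Away from $0$, the map $\Psi$ is the gradient of the strongly convex function $\frac12\|w\|^2-\eta Q+\eta K$. Its subdifferential has a $2$-Lipschitz inverse on $\mathbb R^d$, which we denote by $\Psi^{-1}$. If $\Psi^{-1}(w)=0$ with $w\ne0$, then $w/\eta\in\partial K(0)$, so $K(w)\ge\|w\|^2/\eta>Q(w)$. Together with Eq. (10), this shows that $\Psi^{-1}$ maps $P$ into $P$.

The image of the bad ray under $\Psi^{-j}$ is therefore a curve from the origin to infinity on which $T_\eta>j$. For $j\ge1$, it meets every small level $a$ inside the ball $\|w\|\le r_1$. By compactness, so does $B_\eta$. With Step 2, we conclude that near the origin $B_\eta$ is a $1$-Lipschitz graph over $a$. This arc is forward invariant, and $B_\eta$ is the increasing union of its images under $\Psi^{-j}$. Hence $B_\eta$ is a single locally Lipschitz curve.

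*Step 4: the escape time.* Let $1/R\le\|w_0\|\le R$, and let $t_1$ be a large constant depending on $R$. If $T_\eta\ge t_1+2$, then $w_{t_1}$ is near the origin and its level $a$ is bounded below. Let $\delta_0$ be its distance from the point of the arc at the same level. By Eq. (10), $\delta_\eta\le2^{t_1}\delta_0$.

Conversely, if $\delta_\eta$ is small, then local Lipschitz continuity of $\Psi$ and of the arc gives $\delta_0\le C\delta_\eta$, and Eq. (12) holds at time $t_1$. Both bounds now follow from Eq. (13). ∎

## Appendix B: Proofs from Sec. 5

Let $b=0$, and put $\zeta=s/a=u/a^2$ and $M=2\lambda I-A_\perp$. By Eqs. (5) and (6),
$$\dot\zeta=M\zeta+\frac{\kappa(a\zeta)}{a^2}+\frac{e(a\zeta)}a+(\ell-\lambda)\zeta.\tag{14}$$
For small $a$ and $\|s\|\le s_0$, Eq. (7) and $h\ge0$ give
$$\tfrac d{dt}\|\zeta\|\ge(2\lambda-\lambda_{d-1})\|\zeta\|+c\|\zeta\|^2.\tag{15}$$
By Eq. (2), this applies at all points of $P$ near the origin.

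*Proof of Thm. 5.1.* The ray $\zeta=0$ is invariant and lies in $B$. If $m=0$, then by Eq. (15) any other trajectory that stayed in $P$ would have $\zeta$ blow up in finite time. This is impossible, so $B$ is the ray.

Suppose in addition that $M=\gamma I$ with $\gamma=2\lambda-\lambda_1\ge0$, and fix a large constant $t_1$. If $T\ge t_1$, then Eq. (4) gives $\|\zeta(t_1)\|\ge c\delta$. By Eq. (15),
$$T\le t_1+\int_{c\delta}^\infty\frac{d\xi}{\gamma\xi+c\xi^2}.$$
If $\delta$ is small, then Grönwall's inequality gives $\|\zeta(t_1)\|\le C\delta$. For small $a$, the region $\|\zeta\|\le1$ lies in $P$, and in it $\frac d{dt}\|\zeta\|\le\gamma\|\zeta\|+C\|\zeta\|^2$. Thus
$$T\ge\int_{C\delta}^1\frac{d\xi}{\gamma\xi+C\xi^2}.$$
Evaluating the two integrals proves part 1.

For part 2, on $\mathcal T$ we have $\|s\|,\|\zeta\|\le\epsilon$. Hence $\ell=\lambda+O(\epsilon)$, $\|a\nabla q-A_\perp u\|\le C\epsilon\|u\|$, and $\|\nabla k\|\le C\|s\|^2\le C\epsilon\|u\|$. By Eq. (5),
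$$\tfrac d{dt}\|u\|\le-(\lambda_1-C\epsilon)\|u\|,\qquad\dot a=-(\lambda+O(\epsilon))a.$$
Since $\lambda_1>2\lambda$, for small $\epsilon$ both $\|u\|/a$ and $\|u\|/a^2$ are non-increasing. So $\mathcal T$ is invariant and $w(t)\to0$.

For gradient descent, the same estimates give $a^+=(1-\eta\lambda+O(\eta\epsilon))a>0$, and
$$\|u^+\|\le(1-\eta\lambda_1+C\eta\epsilon)\|u\|,\qquad(a^+)^2\ge(1-2\eta\lambda-C\eta\epsilon)a^2.$$
The conclusion follows in the same way. ∎

*Proof of Thm. 5.3.* By Thm. 5.1, we may assume that $1\le m\le d-2$. Constants may now depend on $\mathcal D$. A prime denotes differentiation in $\tau=-\log a$.

By Eq. (15), the trajectories in $B$ correspond exactly to the solutions $\zeta(\tau)$ that are bounded as $\tau\to\infty$. On a bounded set and for large $\tau$, Eqs. (7) and (14) give
$$\lambda\zeta'=M\zeta+\kappa(a\zeta)/a^2+E(\tau,\zeta).\tag{16}$$
The last two terms vanish at $\zeta=0$. On $\|\zeta\|\le\varrho$, their Lipschitz constants are at most $C\varrho$ and $Ca\varrho$ respectively.

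*A cone estimate.* Let $S$ be symmetric, with an invariant orthogonal splitting $v^\perp=E_-\oplus E_+$. Suppose that $S\preceq h_-I$ on $E_-$ and $S\succeq h_+I$ on $E_+$. Let $\xi(\tau)\ne0$ satisfy $\|\xi'-S\xi\|\le\epsilon\|\xi\|$, where $4\epsilon<h_+-h_-$. Then
$$\begin{aligned}\|\xi_+\|'&\ge(h_+-2\epsilon)\|\xi_+\|&&\text{when }\|\xi_+\|\ge\|\xi_-\|,\\ \|\xi_-\|'&\le(h_-+2\epsilon)\|\xi_-\|&&\text{when }\|\xi_+\|\le\|\xi_-\|.\end{aligned}\tag{17}$$
In particular, the cone $\|\xi_+\|\ge\|\xi_-\|$ is forward invariant, and its boundary is crossed transversally.

We first take $S=M/\lambda$, with $E_-$ its $m$-dimensional negative eigenspace, $h_+=0$ and $h_-=-\gamma<0$. In a small ball $\|\zeta\|\le\varrho$, Eq. (17) applies both to solutions of Eq. (16) and to their differences.

*Lower bound.* Fix a large initial time and a value of $\zeta_-$ with $0<\|\zeta_-\|<\varrho/2$. Consider the disc of initial values $\|\zeta_+\|\le\|\zeta_-\|$. As long as this inequality holds, $\|\zeta_-\|$ decreases, so the solution stays in the small ball.

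Suppose that every such solution reaches the cone. By transversality the hitting time is continuous. The direction of $\zeta_+$ at that time then defines a retraction of the disc onto its boundary, which is impossible. So some solution stays bounded. The locally Lipschitz map $w\mapsto(a,\zeta_-)$ therefore sends $B\cap\{a>0\}$ onto a set with interior in $\mathbb R^{1+m}$, and $\dim B\ge1+m$.

*Solutions converging to zero.* Let $\zeta\to0$ with $\zeta\ne0$, and suppose that it eventually lies in the cone. The ratio $\vartheta=\|\zeta_-\|/\|\zeta_+\|$ satisfies $\vartheta'\le-\gamma\vartheta+C\|\zeta\|$, so $\vartheta\to0$. By Eqs. (7) and (16), eventually
$$\lambda\langle\zeta_+,\zeta'\rangle\ge(c-C\vartheta-Ca)\|\zeta\|^3>0.$$
This contradicts $\zeta\to0$. So the solution eventually stays outside the cone, and Eq. (17) gives $\|\zeta\|=O(e^{-(\gamma-2\epsilon)\tau})$.

Now take two distinct solutions that converge to zero and stay in the small ball for $\tau\ge j$. If their difference were in the cone at time $j$, it would decay no faster than $e^{-2\epsilon\tau}$. This is impossible, since $4\epsilon<\gamma$. The values of all such solutions at time $j$ therefore lie in a Lipschitz graph over $E_-$.

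*Every bounded solution converges.* Under Assumption 5.2,
$$\nabla^2k(s)=\int[s^\top y]_+\,yy^\top p(s^\top y,y)\,dy=\nabla^2k_0(s)+O(\|s\|^2).$$
Since $k_0$ is homogeneous of degree three, Lemma A.1(3) shows that $k_0(\zeta)>0$ and $\nabla^2k_0(\zeta)\succ0$ for $\zeta\ne0$. Also, Eq. (16) becomes
$$\lambda\zeta'=\nabla G(\zeta)+O(e^{-\tau}),\qquad G(\zeta)=\tfrac12\zeta^\top M\zeta+k_0(\zeta),$$
where the error is measured in Lipschitz norm on bounded sets.

Along a bounded solution, for a large constant $C_1$,
$$\big(-G+C_1e^{-2\tau}\big)'\le-c\big(\|\nabla G\|+e^{-\tau}\big)^2.$$
So $G$ tends to a limit $G_\infty$. Moreover $\nabla G\to0$, since it is square integrable and uniformly continuous in $\tau$. At a critical point, Euler's identity gives $G=-k_0/2$. Thus either $G_\infty=0$ and $\zeta\to0$, or the limit set is a compact set that avoids $0$.

In the second case $G$ is analytic near the limit set. The Łojasiewicz inequality gives $\sigma\in[\frac12,1)$ such that $|G-G_\infty|^\sigma\le C\|\nabla G\|$ near that set. The function $\Phi=G_\infty-G+C_1e^{-2\tau}$ decreases to zero, and eventually $\Phi^\sigma\le C(\|\nabla G\|+e^{-\tau})$. Hence
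$$-(\Phi^{1-\sigma})'\ge c\big(\|\nabla G\|+e^{-\tau}\big)\ge c\|\zeta'\|.$$
The solution has finite length, so it converges.

*Solutions converging elsewhere.* Let $\zeta_*\ne0$ be a critical point, and take $S=\nabla^2G(\zeta_*)/\lambda$. Since $\nabla^2G(\zeta_*)\succ M$, the non-positive eigenspace $E_-$ of $S$ has dimension at most $m$.

Apply Eq. (17), with $h_-=0<h_+$, to the difference of two distinct solutions that stay in a small ball around $\zeta_*$ for $\tau\ge j$, where $j$ is large. The difference cannot lie in the cone, because it would then grow exponentially. So the values of these solutions at time $j$ lie in a Lipschitz graph over $E_-$.

Countably many such balls cover the non-zero critical points. Thus $B$ is covered by the trajectories through countably many sets of dimension at most $m$. Since the flow is locally Lipschitz, $\dim B\le1+m$. ∎

## Appendix C: Proofs from Sec. 6

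*Proof of Thm. 6.1.* Write $\mu=\nu v+\mu_\perp$. Since $z$ and $y$ are independent, $b=\mathbb E[[-z]_+]\,\mu_\perp$. If $\mu_\perp\ne0$, the claims follow from Thm. 4.3 and Corollary 4.4.

Let $\mu=\nu v$. Then $b=0$, $A_\perp=\Pr(z<0)I$ and $\lambda=\mathbb E[z^2\mathbb 1(z<0)]$. So $\lambda_1>2\lambda$ exactly when $\nu>\nu_*$, and part 1 follows from Thm. 5.1.

The functions $Q$ and $K$ depend only on $(a,\|u\|)$, in a way that does not depend on $d$. With probability at least $1-Ce^{-cd}$, this pair starts in any fixed neighborhood of $(0,R)$.

For part 2, if $\nu\le\nu_*$, then Thm. 5.1(1) gives $T\le C$ on a small such neighborhood. If $\nu>\nu_*$ and $R\le1$, then at $(0,R)$,
$$K=\frac{R\,\mathbb E[[z]_+]}{\sqrt{2\pi}}\ge\frac{0.9R}{\sqrt{2\pi}}>\frac{R^2}4=Q.$$
So $T=0$ on a neighborhood of this point. In both cases Lemma 4.2 gives the rate.

For part 3, first consider the flow $\dot\omega=-\nabla Q(\omega)$. We have $Q(\omega)=\|\omega\|^2\chi(\theta)$, where $\theta=\theta(\omega,v)$ and
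$$\chi(\theta)=\tfrac12\,\mathbb E_{g\sim\mathcal N(0,1)}[g+\nu\cos\theta]_+^2.$$
Hence $\dot\theta=-\chi'(\theta)>0$ on $(0,\pi)$. Let $\epsilon\le1$ be as in Thm. 5.1(2). There is a time $t_2=t_2(\nu)$ such that every solution starting from a unit vector with $\theta\ge\pi/3$ satisfies $\theta(t_2)\ge\pi-\epsilon/4$. It also satisfies $\|\omega(t_2)\|\ge e^{-\Lambda t_2}$.

The rescaled trajectory $w(t)/\|w_0\|$ solves the same equation, up to an error of norm at most $\Lambda/\|w_0\|$. By Grönwall's inequality, it is within $C(\nu)/\|w_0\|$ of $\omega$ at time $t_2$. For gradient descent, the rescaled iterate at step $\lceil t_2/\eta\rceil$ is within $C(\nu)(\eta+1/\|w_0\|)$ of $\omega(t_2)$.

Thus, if $\theta(w_0,v)\ge\pi/3$, $\|w_0\|$ is large and $\eta$ is small, both methods reach a point with $a\ge1$ and $\|u\|\le\epsilon a$. This point lies in $\mathcal T$, so both converge to $0$. For $R\ge R_0(\nu)$, the conditions on $w_0$ hold with probability at least $1-Ce^{-cd}$. ∎
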